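\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of Recovering One Label\\ in a Preferential Attachment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of vertices that must be inspected to recover the community of a single vertex is determined for the Barab\'asi-Albert graph with two symmetric communities and known arrival times. Hajek and Sankagiri showed that one vertex is enough if the communities have different degree growth rates. For the symmetric model with $T$ vertices, $m\geq 2$ edges per vertex, and affinity ratio $b\neq 1$, the answer is shown to be $T^{(\kappa+o(1))/\ln\ln T}$, where $\kappa=\ln\frac{b+1}{|b-1|}$. If $\kappa$ is replaced by a smaller constant, no adaptive algorithm does asymptotically better than guessing, even though each inspection returns a complete list of neighbors. A recursive majority algorithm attains the constant $\kappa$, with an error probability that is small whenever the vertex is among a small initial fraction of the arrivals. Revealing the labels of the first $T^\gamma$ vertices changes the constant to exactly $(1-\gamma)\kappa$. The results hold for the exact model, with no independence assumption.
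\end{abstract}

\section{Introduction}

Community recovery is usually posed as the problem of labeling a whole graph. Sometimes only one label is wanted and the graph is too large to read. A natural measure of cost is then the number of vertices whose neighborhoods have to be inspected.

Hajek and Sankagiri \cite{HS} studied recovery, with known arrival times, in the preferential attachment model with communities due to Jordan \cite{Jordan}. If the communities have distinct degree growth rates, the children of a vertex $\tau$ in a graph of size $T$ determine its label, with an error probability that vanishes as $\tau/T\to0$ \cite[Propositions 8 and 9]{HS}. So a single inspection suffices. The hypothesis excludes the most basic example: two equally likely communities, with affinity $b$ within a community and affinity one across. For that example, \cite{HS} labels a few early vertices, called seeds, and runs message passing over the entire graph. The method does well in simulations, but no guarantee is given.

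This paper determines how much of the locality can be kept in the symmetric case. Let $\lambda=(b-1)/(b+1)$ and $\kappa=\ln(1/|\lambda|)$, and suppose each vertex arrives with $m\geq2$ edges. To decide whether a vertex $\tau\approx\delta T$, with $\delta$ small, is in the community of vertex 1, it is necessary and sufficient to inspect
\[
\exp\left((\kappa+o(1))\frac{\ln T}{\ln\ln T}\right)
\]
vertices. This is more than any power of $\ln T$ and less than any power of $T$, and the constant does not depend on $m$. The lower bound (Proposition \ref{prop:lower}) lets the algorithm see all neighbors of any vertex, even a hub, at unit cost. The upper bound (Proposition \ref{prop:upper}) charges for every edge read. Both are proved for any polynomial arrival time and any polynomial number of seeds.

The formula has a simple interpretation. The earliest vertices are at distance about $r=\frac12\ln T/\ln\ln T$ from $\tau$. A known label at distance $r$ carries information of order $\lambda^{2r}$ about the label of $\tau$, so about $\lambda^{-2r}$ such labels are needed. Two things are required to turn this into a proof. First, the short paths must be found without searching the ball of radius $r$, which has polynomial size. Second, it must be shown that information reaches $\tau$ in no other way. This is not obvious, because every attachment probability depends on every earlier label through a normalizing sum. In \cite[Proposition 5]{HS} that dependence is controlled for a bounded number of vertices, chosen in advance, with $T/\tau$ bounded. Proposition \ref{prop:labels} below controls it for polynomially many vertices, of any age, chosen adaptively.

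\paragraph{Organization of the paper} Section \ref{sec:prelim} defines the model and describes what an adaptive exploration of the graph can learn. Section \ref{sec:lower} gives the lower bound. Section \ref{sec:alg} presents the recovery algorithm, Algorithm RM, and Section \ref{sec:perf} shows that it meets the lower bound. The supporting propositions are proved in the appendices.

\paragraph{Related work} The closest work is \cite{HS}. Wang and Wang \cite{WW} recover the labels of hubs in a related model from the degrees of their neighbors, under a separation assumption that fails for symmetric communities. Other growing graphs with communities are treated in \cite{BV,WX}. These papers do not consider query complexity, and we know of no earlier result on it for the present model.

For well clustered graphs of bounded degree there are clustering oracles whose preprocessing and query times are slightly above $\sqrt T$ \cite{GKLMS}. Exact recovery in the stochastic block model under a query budget is studied in \cite{BMOT}. In preferential attachment graphs without communities, vertex 1 can be found by a local search of polylogarithmic length \cite{BBCKL,FP}. Our lower bound shows that comparing a label with that of vertex 1 costs much more.

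Several ideas below are borrowed. The distance scale $\ln T/\ln\ln T$, and the path counting behind it, are due to Bollob\'as and Riordan \cite{BR}. The decay $\lambda^{2r}$ of information on trees is from \cite{EKPS}, and recursive majority on trees was analyzed by Mossel \cite{Mossel}. Query lower bounds based on the failure to find cycles go back to \cite{GR}. A comparison of the posterior with a model on a tree was used for the block model in \cite{MNS}. Rising factorials of degrees are a standard tool \cite{Mori}, and labeling the earliest vertices by their common children is suggested in \cite[Remark 3]{HS}.

\section{The model and preliminary estimates}\label{sec:prelim}

\subsection{Preferential attachment with two symmetric communities}

Fix $m\geq1$ and $b>0$ with $b\neq1$, and define $\lambda$ and $\kappa$ as above. Fix an initial graph $G_{t_o}$ on $[t_o]=\{1,\ldots,t_o\}$, with $mt_o$ edges, no isolated vertices, and arbitrary labels in $\{\pm1\}$. Each vertex $t>t_o$ receives an independent uniform label $\ell_t\in\{\pm1\}$ and is the tail of $m$ edges, $(t,1),\ldots,(t,m)$. From now on ``edge'' means one of these. An edge $e$ has tail $t_e$, head $h(e)<t_e$, and \emph{color} $\sigma_e=\ell_{h(e)}$. The tail is a child of the head.

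Let $d_u(t)$ be the degree of $u$ in the graph $G_t$ on $[t]$, and let
\[
X_t=\sum_{u\leq t}d_u(t)\ell_u,\qquad x_t=\frac{X_t}{2mt}.
\]
Given the past and $\ell_{t+1}$, the heads of the edges of $t+1$ are independent, and each equals $u\in[t]$ with probability
\begin{equation}\label{eq:model}
\frac{d_u(t)\,(1+\lambda\ell_{t+1}\ell_u)}{2mt\,(1+\lambda\ell_{t+1}x_t)}.
\end{equation}
This is the two community model of \cite[Section VIII-B]{HS}, with $b<1$ also allowed. The numbering of the edges of a vertex is uniformly random, so it carries no information.

An algorithm knows $m,b,T$ and the arrival times, which are the names of the vertices. For a parameter $\gamma\geq0$, it is given the labels of the \emph{seeds} $u\leq T^\gamma$. If $\gamma=0$ the only seed is vertex 1, whose label just names the communities. To \emph{inspect} a vertex is to learn all edges of $G_T$ incident to it. We write
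\[
\Gamma=\frac{\ln T}{\ln\ln T}.
\]
The letters $c,C$ denote positive constants that depend only on fixed parameters and may change from line to line.

\subsection{Balance of the labels and growth of the degrees}

For a time horizon $N$, put $\Lambda=(\ln N)^5$. Let $\calR_N$ be the event that, for all $t\in[t_o,N]$,
\begin{align}
\max\Big\{|X_t|,\ \Big|\sum_{z\leq t}\ell_z\Big|,\ \Big|\sum_{t_o<z\leq t}\sigma_{(z,1)}\Big|\Big\}&\leq\Lambda\sqrt t,\label{eq:balance}\\
d_u(t)&\leq\Lambda\sqrt{t/u}\quad\text{for }u\leq t.\label{eq:degree}
\end{align}
The following proposition is proved in Appendix \ref{app:regular}.

\begin{proposition}\label{prop:regular} (Regularity)
(a) $\PP(\calR_N)\geq1-N^{-3}$ for large $N$.\\
(b) For every $u$, $\EE\sup_{t\geq\max\{u,t_o\}}\big|\ln\big(d_u(t)\sqrt{u/t}\big)\big|\leq C$.
\end{proposition}

\subsection{Adaptive exploration of the graph}\label{sec:explore}

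In this subsection $\alpha\in(0,1)$ is fixed, $N$ is large, and
\[
n=N^\alpha,\qquad \Xi=n^{1/50}.
\]
A vertex $u$ is \emph{old} if $u\leq n$ and \emph{young} otherwise. The following notation refers to $G_N$ and a set $U\subset[N]$.
\begin{itemize}
\item An edge is \emph{closed} if its head is in $U$, and \emph{open} otherwise.
\item $\bar U$ consists of the vertices of $U$ and their children.
\item $A$ consists of the young vertices of $U$ and their children.
\item $H$ is the set of closed edges with tail in $A$. The head of such an edge is either old or in $A$.
\item The \emph{record} $\omega_U$ lists all labels, all colors, and the closed edges with their heads. It is \emph{regular} if \eqref{eq:balance} holds, and \eqref{eq:degree} holds for $u\in U$. On $\calR_N$ all records are regular.
\end{itemize}

An \emph{exploration} is a deterministic procedure that knows the old labels, starts from $U_0=\emptyset$, and takes at most $n^{1/100}$ steps. In step $k$ it either \emph{names} a vertex $w_k\notin U_{k-1}$, or \emph{follows} an open edge with tail in $\bar U_{k-1}$, in which case $w_k$ is the head of that edge. It then sets $U_k=U_{k-1}\cup\{w_k\}$ and learns all edges with head $w_k$. Idle steps are allowed. We write $A_k,H_k,\omega_k$ for the objects associated with $U_k$. Let $\calF_k$ be the $\sigma$-field of what is known after step $k$, and let $\calG_k$ be generated by $\calF_k$ and $\omega_k$.

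Whether an exploration begins with a given list $w_1,\ldots,w_k$ is determined by the old labels and the edges into those vertices. Consequently, conditional laws given $\calF_k$ or $\calG_k$ can be computed as if $U_k$ had been fixed in advance.

The next three propositions are proved in Appendices \ref{app:heads}--\ref{app:labels}. The first describes the unexplored part of the graph.

\begin{proposition}\label{prop:heads} (Heads of open edges)
Let $|U|\leq n^{1/100}$, and condition on a regular record $\omega_U$. Let $e_1,\ldots,e_j$ be distinct open edges, with tails $t_1,\ldots,t_j$.

(a) For $u\notin U$, the probability that all these edges have head $u$, and that $u$ satisfies \eqref{eq:degree}, is at most $\prod_i\Xi^3/\sqrt{ut_i}$. If the tails are young, $\Xi^3$ can be replaced by $3\Lambda$.

(b) Let $u_1,\ldots,u_j\notin U$ be young, with no vertex listed more than three times. The probability that $h(e_i)=u_i$ for all $i$ is at most $\prod_iC/\sqrt{u_it_i}$, where $C$ does not depend on $j$.

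(c) Let $u\notin U$ be young, and suppose $e_1,e_2$ have color $\ell_u$ and $t_1,t_2>u$. The probability that both have head $u$ is at least $c/(u\sqrt{t_1t_2})$.
\end{proposition}

Suppose step $k$ adds the vertex $w$, and let $e$ be the edge followed, if there is one. A vertex $z$ is \emph{coincident} at this step in each of the following cases:
\begin{enumerate}
\item[(i)] $z\in\bar U_{k-1}$ is the tail of an edge other than $e$ with head $w$, and either $w$ is young or $z\in A_{k-1}$;
\item[(ii)] $w$ is young, and $z\notin\bar U_{k-1}$ is the tail of two edges with head $w$;
\item[(iii)] $z=w$ is young, belongs to $\bar U_{k-1}$, and was reached by following an edge.
\end{enumerate}
Let $\chi_k$ be the number of such vertices. It is $\calF_k$ measurable.

\begin{proposition}\label{prop:coinc} (Coincidences are rare)
Fix $j\geq1$. For large $N$, whenever $\omega_{k-1}$ is regular,
\[
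\PP(\chi_k\geq1,\ \omega_k\text{ regular}\mid\calG_{k-1})\leq n^{-1/3},\qquad
\PP(\chi_k\geq2j,\ \omega_k\text{ regular}\mid\calG_{k-1})\leq n^{-j/3}.
\]
If step $k$ follows an edge with young tail $t$, then also $\PP(w_k\text{ old},\ \omega_k\text{ regular}\mid\calG_{k-1})\leq6\Lambda\sqrt{n/t}$.
\end{proposition}

Let $\pi_k$ be the distribution on $\{\pm1\}^{A_k}$ given by
\[
\pi_k(\xi)\ \propto\prod_{e\in H_k}\big(1+\lambda\xi_{t_e}\xi_{h(e)}\big),\qquad\text{where }\xi_u=\ell_u\text{ for old }u.
\]
This is an Ising model on the explored graph. It ignores the unexplored vertices and the denominators in \eqref{eq:model}, yet it is nearly the posterior distribution.

\begin{proposition}\label{prop:labels} (Posterior distribution of the labels)
For every exploration, every $k$, and every $\xi\in\{\pm1\}^{A_k}$,
\[
\PP(\ell_{A_k}=\xi,\ \calR_N\mid\calF_k)\leq(1+n^{-1/3})\,\pi_k(\xi).
\]
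\end{proposition}

\section{A lower bound on the number of inspections}\label{sec:lower}

\begin{proposition}\label{prop:lower} (Lower bound)
Let $m\geq1$, $0\leq\gamma<a\leq1$, and $\epsilon>0$. Suppose $\tau\leq T$ and $\ln\tau/\ln T\to a$ as $T\to\infty$. Any adaptive, randomized algorithm that is given the labels of the seeds and inspects at most
\[
\exp\big((a-\gamma-\epsilon)\kappa\Gamma\big)
\]
vertices estimates $\ell_\tau$ with error probability at least $\frac12-o(1)$.
\end{proposition}

\begin{proof}
We may assume that $\epsilon<a-\gamma$ and, by conditioning on its random bits, that the algorithm is deterministic. Put $\eta=\epsilon/4$, and use Section \ref{sec:explore} with $N=T$ and $n=T^{\gamma+\eta}$. All seeds are then old. The algorithm is simulated by an exploration that first names $\tau$. To inspect $v$, the exploration names $v$ if necessary and then follows the open edges with tail $v$. After adding idle steps, the number of steps is a deterministic $Q\leq C\exp((a-\gamma-4\eta)\kappa\Gamma)=T^{o(1)}$.

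Put $n_1=nT^\eta$ and $r=\frac12(a-\gamma-3\eta)\Gamma$. Apply Proposition \ref{prop:heads}(b) with $U=\emptyset$. The probability that \eqref{eq:balance} holds and that given distinct young vertices $\tau=v_0,v_1,\ldots,v_i$ form a path is at most $C^i/(\sqrt{v_0v_i}\,v_1\cdots v_{i-1})$. Hence the probability that a path of young vertices, of length at most $r$, joins $\tau$ to a vertex at most $n_1$ is bounded by
\[
T^{-3}+\sum_{i\leq r}2\sqrt{n_1/\tau}\,(C\ln T)^i\leq T^{-\eta/2+o(1)}.
\]
Let $\zeta$ be the first step $k$ at which $H_k$ contains such a path, or $\chi_k\geq1$, or an old vertex is reached by following an edge with tail greater than $n_1$. This is a stopping time for $(\calF_k)$. By Propositions \ref{prop:regular} and \ref{prop:coinc},
\[
\PP(\zeta\leq Q)\leq T^{-\eta/2+o(1)}+Qn^{-1/3}+6Q\Lambda T^{-\eta/2}\to0.
\]

Let $\tilde Z_k$ be the mean of $\xi_\tau$ under $\pi_k$. Since $H_1$ involves no old vertex, $\tilde Z_1=0$ by symmetry. We claim that
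\begin{equation}\label{eq:increment}
|\tilde Z_k-\tilde Z_{k-1}|\leq C|\lambda|^r\qquad\text{for }2\leq k<\zeta.
\end{equation}
Regard the edges of $H_k$ with young heads as a graph on $A_k$, and the edges with old heads as external fields. Consider a step with no coincident vertex. If $w_k$ is young, its children, apart from the tail of the edge followed, become new leaves with no field. For $w_k$ itself there are three cases. It was named and was already in $A_{k-1}$, or it was named and starts a new component, or it is a new vertex with no field, joined to $A_{k-1}$ only by the edge followed. In each case the graph remains a forest, and the distribution of the labels in $A_{k-1}$ does not change.

If $w_k$ is old, then $H_k=H_{k-1}$ unless $w_k$ was reached from a young tail $z$. In that case exactly one factor $1+\lambda\ell_{w_k}\xi_z$ is added, so
\[
|\tilde Z_k-\tilde Z_{k-1}|\leq\frac{|\lambda|}{1-|\lambda|}\,\big|\mathrm{Cov}_{\pi_{k-1}}(\xi_\tau,\xi_z)\big|.
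\]
The covariance is zero unless the forest contains a path from $\tau$ to $z$. Since $k<\zeta$, we have $z\leq n_1$, and such a path has length greater than $r$. The labels along it form a Markov chain. Given that one of them is $s$, the next has mean $\tanh(f+\theta s)$, where $\tanh\theta=\lambda$ and $f$ does not depend on $s$. As a function of $s\in\{\pm1\}$ this is affine, with slope $\sinh2\theta/(\cosh2f+\cosh2\theta)$, which is at most $|\lambda|$ in absolute value. The slopes multiply along the path, and \eqref{eq:increment} follows.

Finally, let $Z_k=\EE[\ell_\tau\mid\calF_k]$. Proposition \ref{prop:labels} gives $|Z_k-\tilde Z_k|\leq2n^{-1/3}+2\PP(\calR_T^c\mid\calF_k)$, so $\EE(Z_k-\tilde Z_k)^2\leq Cn^{-2/3}$. The process $Z$ is a martingale, so its increments are orthogonal, and
\begin{align*}
\EE Z_{\min\{Q,\zeta\}}^2&=\EE Z_1^2+\sum_{k=2}^Q\EE\big[(Z_k-Z_{k-1})^2\one\{k\leq\zeta\}\big]\\
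&\leq4\PP(\zeta\leq Q)+CQ\big(|\lambda|^{2r}+n^{-2/3}\big).
\end{align*}
The right side tends to zero because $Q|\lambda|^{2r}\leq Ce^{-\eta\kappa\Gamma}$. Thus $\EE|Z_Q|\to0$. Every estimator based on $\calF_Q$ has error probability at least $(1-\EE|Z_Q|)/2$.
\end{proof}

\begin{remark}
One inspection answers any degree, neighbor, or adjacency query, so the bound applies to those query models. It also applies to the joint estimation algorithm of \cite[Section VI]{HS}, whose input is the collection of children sets of a set $V$ of vertices, even if $V$ is chosen adaptively.
\end{remark}

\section{Community recovery based on recursive majority}\label{sec:alg}

Let $m\geq2$. The algorithm joins a vertex $v$ by disjoint short paths to many much earlier vertices, called witnesses. It labels the witnesses recursively and takes a vote. The paths alternate between children and parents, entering a child $z$ along $(z,1)$ and leaving along $(z,2)$. They stay in two windows of time just after $v$ until their last edge, which keeps the search small.

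The parameters used at $v$ are functions of $L=L(v)=\min\{\ln v,\ln(T/v)\}$, which will always be large:
\begin{gather*}
W=e^{L/(\ln L)^2},\qquad j=\lceil(\ln L)^2\rceil,\qquad g=\frac{L^2}{(\ln L)^5},\\
B=\lceil\lambda^{-4j}L^3\rceil,\qquad K=\Big(\frac{g^{j-1}}{BL^3}\Big)^2,\qquad \mu_i=\frac{g^i}{2B}.
\end{gather*}
There will be $B$ paths, each of length $2j$. The windows for intermediate parents, for children, and for witnesses are, respectively,
\[
I(v)=(vW,vW^2],\qquad J(v)=(vW^2,vW^3],\qquad D(v)=\Big(\frac v{2K},\frac vK\Big].
\]
As $L\to\infty$,
\begin{equation}\label{eq:params}
\ln B\sim4\kappa j,\qquad\ln K\sim4j\ln L,\qquad BKg^j=W^{o(1)},\qquad g=o\big((\ln W)^2\big).
\end{equation}
In particular $e\leq B\leq K$ for large $L$. If $u\in D(v)$, then $|L(u)-L(v)|\leq\ln2K$, so $W^{1/2}\leq W(u)\leq W^2$. Thus $J(v)$ and $J(u)$ both end by time $vW^6\leq\min\{v^2,T\}$.

Let $\partial_1u=\{z:h(z,1)=u\}$. The \emph{mass} of a set $S$ relative to $v$ is $|S|_v=\sum_{z\in S}\sqrt{v/z}$. Call $v$ \emph{rich} if $|\partial_1v\cap J(v)|_v\geq1$. Each vertex of $J(v)$ has mass at most $1/W\leq\mu_0$. So from any subset of $J(v)$ of mass at least $\mu_i$, a subset with mass in $[\mu_i,2\mu_i)$ can be chosen greedily. For $i<j$ it has at most $2\mu_iW^{3/2}\leq W^2$ elements.

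\paragraph*{\bf The search at a rich vertex $v$}
Choose greedily $B$ disjoint subsets of $\partial_1v\cap J(v)$, each with mass in $[\mu_0,2\mu_0)$. For each of these subsets $S_0$ in turn, carry out the following $j$ rounds. A head is \emph{new} if it is not $v$ and has not been read as a head earlier in the search.
\begin{itemize}
\item \emph{Round $i$, for $1\leq i<j$.} For each $z\in S_{i-1}$, read $u=h(z,2)$. If $u$ is new and in $I(v)$, collect the vertices of $\partial_1u\cap J(v)$. From the vertices collected, choose greedily a set $S_i$ with mass in $[\mu_i,2\mu_i)$.
\item \emph{Round $j$.} Read $h(z,2)$ for each $z\in S_{j-1}$. The first of these heads that is new, in $D(v)$, and rich is a \emph{witness}.
\end{itemize}
The search \emph{fails} if some round cannot be completed. Otherwise it produces $B$ witnesses, each joined to $v$ by a path $v,z_0,u_1,z_1,\ldots,z_{j-1},u_j$. These paths are simple and share only $v$. Indeed, the $u$'s are new, the sets $\partial_1u$ are disjoint, and the $z$'s lie in $J(v)$ while the $u$'s do not. The search is \emph{correct} if it does not fail and more than half of the witnesses have label $\ell_v$.

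\paragraph*{\bf Algorithm RM}
Algorithm RM (``RM'' for ``recursive majority'') has two constant parameters, $n_0$ and $T_0$. It first reads $G_{T_0}$ and computes, for $2\leq u\leq n_0$,
\begin{equation}\label{eq:seeding}
\frac{\sum_t\one\{h(t+1,1)=1,\ h(t+1,2)=u\}}{\sum_td_1(t)d_u(t)/(2mt)^2},
\end{equation}
with both sums over $\max\{u,t_o\}\leq t<T_0$. It estimates $\ell_u$ by $\ell_1$ if this ratio exceeds one, and by $-\ell_1$ otherwise. It then makes the following recursive call at $v=\tau$. If $v\leq\max\{n_0,T^\gamma\}$, return the given or estimated label of $v$. Otherwise run the search at $v$, make a call at each witness, and return the majority of the answers. The algorithm stops with an arbitrary output if a search fails, or if a search is needed at $\tau$ and $\tau$ is not rich.

The algorithm reads each list of children in order of arrival, and only as far as it needs. Its \emph{cost} is the total number of edges read.

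\section{Performance scaling for Algorithm RM}\label{sec:perf}

Throughout this section $L_0$ is a large constant, $n_0\geq e^{3L_0}$, and $\tau\leq e^{-L_0}T$. Then $L(v)\geq L_0$ for every search.

\begin{lemma}\label{lem:cost}
Suppose $\ln\tau/\ln T\to a>\gamma$. The number of heads $h(z,2)$ read in the searches of Algorithm RM is at most $\exp((a-\gamma+o(1))\kappa\Gamma)$. On $\calR_T$, the cost satisfies a bound of the same form.
\end{lemma}

\begin{proof}
For a call at $v$, let $\beta(v)$ be the product of the values of $B$ over the calls above it in the recursion. A uniformly random descent through the recursion reaches this call with probability $1/\beta(v)$, so
\begin{equation}\label{eq:kraft}
\sum_{\text{calls $v$ at depth }i}1/\beta(v)\leq1\qquad\text{for each }i.
\end{equation}
The depth is at most $1+\ln T$. Each search divides the arrival time by at least $K$, and $\ln K=O((\ln\ln T)^3)$. So along any chain of calls the values of $\ln K$ sum to at most $(a-\gamma+o(1))\ln T$.

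Put $L_1=\ln T/(\ln\ln T)^2$. Searches with $L\geq L_1$ have $\ln B\leq(\kappa+o(1))\ln K/\ln\ln T$, by \eqref{eq:params}. For the other searches, $\ln v$ lies in one of two intervals of length $L_1$. Along a chain their values of $\ln B\leq\ln K$ therefore sum to $O(L_1)=o(\Gamma)$. Hence $\ln\beta(v)\leq(a-\gamma+o(1))\kappa\Gamma$, and \eqref{eq:kraft} bounds the number of calls.

One search reads at most $BjW^2$ heads. On $\calR_T$ it reads at most $1+\Lambda\sqrt{2KW^6}$ entries from each list of children that it opens. Both numbers are $e^{o(\Gamma)}$, because $\ln W\leq L_1$.
\end{proof}

The reliability of the searches is given by the next proposition, proved in Appendix \ref{app:search}.

\begin{proposition}\label{prop:search} (Correctness of the searches)
(a) If $L(v)\geq L_0$, the probability that $v$ is rich and the search at $v$ is not correct is at most $v^{-2}+3e^{-L(v)^2}$.

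(b) If $\tau>T^{3/4}$, the probability that $\tau$ is rich and Algorithm RM makes an incorrect search at a vertex greater than $T^{3/4}$ is at most $e^{-L(\tau)}+o(1)$ as $T\to\infty$.

(c) $\PP(v\text{ is rich})\to1$ as $L(v)\to\infty$, uniformly in $v$ and $T$.
\end{proposition}

\begin{proposition}\label{prop:upper} (Upper bound)
Let $m\geq2$ and $\epsilon>0$. There are constants $\delta>0$, $n_0$, and $T_0$ with the following property. If $0\leq\gamma<a\leq1$, $\tau\leq\delta T$, and $\ln\tau/\ln T\to a$, then Algorithm RM, stopped at a suitable cost of the form
\[
\exp\big((a-\gamma+o(1))\kappa\Gamma\big),
\]
has error probability at most $\epsilon$ for all large $T$.
\end{proposition}

\begin{proof}
If $v\leq T^{3/4}$, then $L(v)\geq\frac13\ln v$. Choose $n_0\geq e^{3L_0}$ so that $\sum_{v>n_0}(v^{-2}+3e^{-(\ln v)^2/9})\leq\epsilon/5$. By Proposition \ref{prop:search}(a), with probability at least $1-\epsilon/5$ the search is correct at every rich vertex of $(n_0,T^{3/4}]$ simultaneously.

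Next fix $u\in[2,n_0]$. Averaging over $\ell_{t+1}$ in \eqref{eq:model}, the conditional mean of the $t$th indicator in \eqref{eq:seeding} is
\[
\frac{d_1(t)d_u(t)}{(2mt)^2}\big(1+\lambda^2\ell_1\ell_u+O(|x_t|)\big).
\]
By Proposition \ref{prop:regular}, almost surely $x_t\to0$ and $\inf_td_1(t)d_u(t)/t>0$, so these means have infinite sum. L\'evy's extension of the Borel-Cantelli lemma \cite[Section 12.15]{Williams} states that a sum of adapted indicators is almost surely asymptotic to the sum of their conditional means when the latter diverges. So \eqref{eq:seeding} converges almost surely to $1+\lambda^2\ell_1\ell_u$ as $T_0\to\infty$. Choose $T_0$ so that all labels in $[n_0]$ are estimated correctly with probability at least $1-\epsilon/5$.

For large $T$ we have $L(\tau)\geq\ln(1/\delta)$. By Proposition \ref{prop:search}(b) and (c), we can choose $\delta\leq e^{-L_0}$ so that, with probability at least $1-2\epsilon/5-o(1)$, the vertex $\tau$ is rich and all searches made above $T^{3/4}$ are correct. Witnesses are rich by construction. So on the intersection of these events every call returns the true label, by induction from the bottom of the recursion. Lemma \ref{lem:cost} bounds the cost outside an event of probability $T^{-3}$.
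\end{proof}

Letting $\epsilon\to0$ slowly in Proposition \ref{prop:upper}, and comparing with Proposition \ref{prop:lower}, gives the following.

\begin{corollary} (Sharp threshold)
Let $m\geq2$, $0\leq\gamma<a\leq1$, $\ln\tau/\ln T\to a$, and $\tau/T\to0$. The least error probability for estimating $\ell_\tau$ with $T^{q/\ln\ln T}$ inspections tends to $\frac12$ if $q<(a-\gamma)\kappa$, and to $0$ if $q>(a-\gamma)\kappa$.
\end{corollary}

\begin{remark}
If $\tau$ is uniformly distributed on $[T]$, then $q=(1-\gamma)\kappa$ is the threshold for doing better than guessing. Below it, Proposition \ref{prop:lower} applies uniformly to $\tau\geq T/\ln T$. Above it, run Algorithm RM if $\tau\leq\delta T$ and guess otherwise. The success probability is at least $\frac12+\delta(\frac12-\epsilon)-o(1)$.
\end{remark}

\begin{example}
The symmetric two community simulations of \cite{HS} use $b=4$, for which $\kappa=\ln(5/3)\approx0.511$. The constant is the same for one seed, for the ten seeds used there, and for $T^{o(1)}$ seeds. It takes $\sqrt T$ seeds to halve it.
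\end{example}

\section{Conclusion}

The single neighborhood guarantees of \cite{HS} do not extend to symmetric communities, even if any polylogarithmic number of neighborhoods may be chosen adaptively. They do extend at the subpolynomial cost $T^{(\kappa+o(1))/\ln\ln T}$, and the constant $\kappa$ cannot be improved. The results are asymptotic, and Algorithm RM is not proposed as a practical substitute for message passing. We have not determined the constant for three or more communities. The lower bound remains valid if the arrival times are hidden, but the algorithm relies on them, and we do not know the cost in that case.

\appendices

\section{Proof of Proposition \ref{prop:regular}}\label{app:regular}

By \eqref{eq:model}, given the past up to time $t$, each color $\sigma_{(t+1,i)}$ has mean $x_t(1-\lambda^2)/(1-\lambda^2x_t^2)$, which lies between $0$ and $x_t$. Now $X_{t+1}-X_t=m\ell_{t+1}+\sum_i\sigma_{(t+1,i)}$ lies in $[-2m,2m]$. So Hoeffding's lemma gives
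\[
\EE[\cosh(\theta X_{t+1})\mid\text{past}]\leq e^{2m^2\theta^2}\cosh\big(\theta(1+\tfrac1{2t})X_t\big).
\]
Let $P_t=\prod_{s=t_o}^{t-1}(1+\frac1{2s})$, which is of order $\sqrt t$. Taking $\theta=1/P_{t+1}$ and iterating yields $\EE\cosh(X_t/P_t)\leq(2t)^C$. Hence
\begin{equation}\label{eq:xmean}
\EE|x_t|\leq Ct^{-1/2}\ln(2t).
\end{equation}
Also, outside an event of probability $e^{-c(\ln N)^2}$, we have $|X_t|\leq(\ln N)^2\sqrt t$ for all $t\leq N$. The conditional means of the terms in the other two sums of \eqref{eq:balance} then add up to at most $C(\ln N)^2\sqrt t$ in absolute value. Azuma's inequality now gives \eqref{eq:balance}, again with failure probability at most $e^{-c(\ln N)^2}$.

Write $d=d_u(t)$ and $\Delta=d_u(t+1)-d$. Given the past and $\ell_{t+1}$, the increment $\Delta$ is binomial with parameters $m$ and $qd/(mt)$, where
\[
q=\frac{1+\lambda\ell_{t+1}\ell_u}{2(1+\lambda\ell_{t+1}x_t)}\in[c,C],\qquad
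\EE[q\mid\text{past}]=\frac{1-\lambda^2\ell_ux_t}{2(1-\lambda^2x_t^2)}=\frac12+O(|x_t|).
\]
The rising factorial $d^{(k)}=d(d+1)\cdots(d+k-1)$ satisfies
\begin{equation}\label{eq:rising}
(d+\Delta)^{(k)}\leq d^{(k)}(1+k/d)^\Delta.
\end{equation}
Averaging first over $\Delta$, and then over $\ell_{t+1}$ by Hoeffding's lemma, gives
\[
\EE[d_u(t+1)^{(k)}\mid\text{past}]\leq d^{(k)}\,\EE[e^{kq/t}\mid\text{past}]\leq d^{(k)}\exp\Big(\frac k{2t}+\frac{Ck|x_t|}t+\frac{Ck^2}{t^2}\Big).
\]
Take $k=\lceil6\ln N\rceil$ and $t_1=\max\{u,t_o,\lceil(\ln N)^4\rceil\}$. Up to time $t_1$ the degree of $u$ is at most $C(\ln N)^4$. From time $t_1$ on, $d_u(t)^{(k)}$ divided by the product of the exponential factors is a supermartingale. With probability at least $1-e^{-k}$ it never exceeds $e^k$ times its initial value. If also $|X_t|\leq(\ln N)^2\sqrt t$ for $t\leq N$, then $\sum_{t=t_1}^N(|x_t|/t+k/t^2)\leq C$, and taking $k$th roots gives $d_u(t)\leq C(\ln N)^4\sqrt{t/u}$. A union bound over $u\leq N$ proves (a).

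For (b), note that $\EE[\Delta^2\mid\text{past}]\leq Cd/t$. So the increment $\ln(1+\Delta/d)$ has conditional mean $\frac1{2t}+O(\frac{|x_t|}t+\frac1{td})$ and conditional variance $O(\frac1{td})$. Since $\PP(\Delta\geq1\mid\text{past})\geq cd/t$, we have $\EE[1/d_u(t+1)]\leq(1-c/t)\EE[1/d_u(t)]$. Therefore $\sum_t\EE[1/(td_u(t))]\leq C$, uniformly in $u$. Part (b) follows from this bound, \eqref{eq:xmean}, and Doob's $L^2$ inequality.

\section{Proof of Proposition \ref{prop:heads}}\label{app:heads}

Let $M_s(t)$ be the total degree in $G_t$ of the vertices outside $U$ with label $s$. The record determines $M_s(t)$, $x_t$, and the degrees of the vertices in $U$. Multiply \eqref{eq:model} over all edges, and sum over the heads of the open edges, from the latest to the earliest. The result is
\begin{equation}\label{eq:record}
\PP(\omega_U)=2^{-(N-t_o)}\prod_e\frac{1+\lambda\ell_{t_e}\sigma_e}{2m(t_e-1)(1+\lambda\ell_{t_e}x_{t_e-1})}
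\prod_{e\text{ closed}}d_{h(e)}(t_e-1)\prod_{e\text{ open}}M_{\sigma_e}(t_e-1).
\end{equation}
It follows that, given the record, the heads of the open edges can be generated in order of time, independently for edges with the same tail. An open edge $e$ of color $s$ selects an earlier vertex $u\notin U$ of label $s$ with probability $d_u(t_e-1)/M_s(t_e-1)$.

We list some consequences of regularity, which are also used in the later appendices. The total degree of $U$ at time $t$ is at most $n^{1/100}\Lambda\sqrt t$. Together with \eqref{eq:balance}, this gives
\begin{equation}\label{eq:M}
|M_s(t)-mt|\leq\Xi\sqrt t.
\end{equation}
Consider the following three families: open edges of color $s$; open edges of the form $(z,1)$ and color $s$; vertices outside $U$ of label $s$. Put $\rho=m/2,\ 1/2,\ 1/2$, respectively. Since $\sum_{t_e\leq t}\sigma_e=X_t-m\sum_{z\leq t}\ell_z+O(1)$, the number of members of each family that arrive by time $t$ is within $\Xi\sqrt t$ of $\rho t$. Summation by parts gives, for $n\leq y\leq y'\leq N$,
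\begin{equation}\label{eq:harmonic}
\sum_{\text{members arriving at times }t\in(y,y']}\frac1t=\rho\ln\frac{y'}y+o(1).
\end{equation}
With \eqref{eq:M}, this implies
\begin{equation}\label{eq:growth}
\sum_{f\text{ open},\ \sigma_f=s,\ y<t_f\leq y'}\frac1{M_s(t_f-1)}=\frac12\ln\frac{y'}y+o(1).
\end{equation}
Finally, \eqref{eq:degree} gives $|\bar U\cap[t]|\leq2|U|\Lambda\sqrt t$ and $|A\cap[t]|\leq|U|\Lambda\sqrt{t/n}$. Hence
\begin{equation}\label{eq:small}
\sum_{z\in\bar U}z^{-1/2}\leq\Xi,\qquad\sum_{z\in A}z^{-1/2}\leq\frac\Xi{\sqrt n},\qquad|A\cap[t]|\leq\Xi\sqrt{t/n}.
\end{equation}

\emph{Proof of (a).} Let $t>u$. If $t-1\geq4\Xi^2$ and $u$ satisfies \eqref{eq:degree} at time $t-1$, then by \eqref{eq:M} an open edge with tail $t$ selects $u$ with probability at most $3\Lambda/\sqrt{ut}$. For smaller $t$, use $1\leq\Xi^3/\sqrt{ut}$. Multiply these bounds in order of time.

\emph{Proof of (b).} We may assume that $u_i<t_i$ and $\sigma_{e_i}=\ell_{u_i}$ for all $i$. Let $\nu_u(t)$ be the number of $i$ with $u_i=u$ and $t_i>t$. With the convention $d_u(t)=m$ for $t\leq u$, put
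\[
Y_t=\one\{h(e_i)=u_i\text{ whenever }t_i\leq t\}\prod_ud_u(t)^{(\nu_u(t))}.
\]
Initially $Y_t\leq(m+2)^j$, and $\EE Y_N$ is the probability to be bounded. If $t$ is none of the $t_i$, then by \eqref{eq:rising},
\[
\EE[Y_t\mid\text{past}]\leq Y_{t-1}\prod_{f\text{ open},\ t_f=t}\Big(1+\sum_{u<t,\ \ell_u=\sigma_f}\frac{\nu_u(t)}{M_{\sigma_f}(t-1)}\Big).
\]
By \eqref{eq:growth}, the product of these factors over all $t$ is at most $\prod_iC\sqrt{t_i/u_i}$. If $t$ is one of the $t_i$, the $m$ new edges increase the product of rising factorials by a factor of at most $4^m$. Using $d^kd^{(\nu)}\leq d^{(\nu+k)}$, we get
\[
\EE[Y_t\mid\text{past}]\leq4^mY_{t-1}\prod_{i:\,t_i=t}\frac1{M_{\sigma_{e_i}}(t-1)}.
\]
These factors have product at most $\prod_iC/t_i$, which proves (b).

\emph{Proof of (c).} Let $s=\ell_u$ and $t_1\leq t_2$. At a time $t$ with $k$ open edges of color $s$, the conditional mean of $d_u$ is multiplied by $1+k/M_s(t-1)$. By \eqref{eq:growth}, between times $y\geq u$ and $y'$ it is multiplied by at least $c\sqrt{y'/y}$. Thus, whether or not $t_1=t_2$, the probability in question is at least
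\[
\frac{\EE[d_u(t_1-1)^2]}{M_s(t_1-1)}\cdot\frac{c\sqrt{t_2/t_1}}{M_s(t_2-1)}.
\]
By Jensen's inequality $\EE[d_u(t_1-1)^2]\geq ct_1/u$, which proves (c).

\section{Proof of Proposition \ref{prop:coinc}}\label{app:coinc}

If $\omega_k$ is regular, then $w_k$ satisfies \eqref{eq:degree}, so Proposition \ref{prop:heads}(a) can be used. Fix a possible value $w$ of $w_k$. By \eqref{eq:small}, whether $w$ is young or old, the sum of $\Xi^3/\sqrt{wt_f}$ over the edges $f$ that could cause case (i) is at most $m\Xi^4/\sqrt n=mn^{-0.42}$. The corresponding sum over pairs of edges that could cause case (ii) is at most $\sum_{z\leq N}m^2\Xi^6/(nz)\leq n^{-0.42}$.

If the step names a vertex, there is only one value of $w$. If it follows an edge $e$, then $e$ is distinct from the edges just considered, and summing over $w$ contributes a factor $\sum_{w<t_e}\Xi^3/\sqrt{wt_e}\leq2n^{0.06}$. By a union bound, the probability that $\omega_k$ is regular and at least $j$ vertices fall under case (i) is at most $2n^{0.06}(mn^{-0.42})^j$. The same bound holds for case (ii). Case (iii) concerns only one vertex and requires $t_e>n$, so it contributes at most $\sum_{w\in\bar U_{k-1}}\Xi^3/\sqrt{wn}\leq n^{-0.42}$. If $\chi_k\geq2j$, one of the cases (i) and (ii) accounts for at least $j$ vertices. The first two claims follow. The last follows from $\sum_{w\leq n}3\Lambda/\sqrt{wt}\leq6\Lambda\sqrt{n/t}$.

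\section{Proof of Proposition \ref{prop:labels}}\label{app:labels}

Fix a value of the information $\calF_k$. This fixes $U$, $A$, $H$, and $\pi=\pi_k$. For $S\subset A$, define the \emph{switch} of a record at $S$ as follows: reverse the labels of the vertices in $S$ and the colors of the open edges with tail in $S$. Closed edges keep their heads, and their colors follow the new labels. Switching does not change $\calF_k$. It partitions the records consistent with $\calF_k$ into classes, and each class contains exactly one record for each value of $\ell_A$.

Let $\omega$ be a regular record of positive probability, and let $\omega'$ be any switch of it. We will show that, uniformly,
\begin{equation}\label{eq:ratio}
\frac{\PP(\omega')}{\PP(\omega)}=\frac{\pi(\ell'_A)}{\pi(\ell_A)}\exp\big(o(n^{-1/3})\big).
\end{equation}
Then, conditionally on any class that contains such an $\omega$, the event $\ell_A=\xi$ has probability at most $(1+n^{-1/3})\pi(\xi)$. On $\calR_N$ the true record lies in such a class, so the proposition follows.

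We compare the factors in \eqref{eq:record}. The degrees of the vertices in $U$ do not change. The factor $1+\lambda\ell_{t_e}\sigma_e$ does not change if $e$ is open. Nor does it change if $e$ is closed and not in $H$, because then its tail is outside $A$ and its head is old. The edges in $H$ produce the ratio $\pi(\ell_A')/\pi(\ell_A)$. It remains to bound the change in $\sum_t\Phi_t$, where
\[
\Phi_t=\sum_{e\text{ open},\ t_e=t}\ln\frac{M_{\sigma_e}(t-1)}{m(t-1)}-m\ln(1+\lambda\ell_tx_{t-1}).
\]

Put $y=\Xi/\sqrt n$. The sum $M_{+1}(t)+M_{-1}(t)$ is unchanged, so we can write $M'_s(t)=M_s(t)+s\phi_t$. Write also $X_t'=X_t+\psi_t$. The sequences $\phi$ and $\psi$ vanish for $t\leq n$. They change only at times $t\in A$, and then by at most $4m$. By \eqref{eq:small}, both are $O(y\sqrt t)$.

For $t\leq n$, $\Phi_t$ is unchanged. For $t>n$ with $t\notin A$, Taylor expansion using \eqref{eq:balance} and \eqref{eq:M} gives
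\begin{equation}\label{eq:taylor}
\Phi_t'-\Phi_t=\frac{\phi_{t-1}}{m(t-1)}\sum_{e\text{ open},\ t_e=t}\sigma_e-\frac{\lambda\psi_{t-1}}{2(t-1)}\,\ell_t+O\Big(\frac{y\Xi}t\Big).
\end{equation}
For $t\in A$, the quantities $\Phi_t$ and $\Phi_t'$ and the two linear terms are all $O(\Xi/\sqrt t)$, so \eqref{eq:taylor} holds with that additional error. By \eqref{eq:small}, all the errors sum to $O(y\Xi\ln N)$.

Each of the two linear terms has the form $f_t\upsilon_t$. Here $\upsilon_t$ is $\ell_t$ or the sum of the open colors at time $t$, so its partial sums are $O(\Xi\sqrt t)$ because $\omega$ is regular. The coefficients vanish for $t\leq n$ and satisfy
\[
|f_t|\leq\frac{Cy}{\sqrt t},\qquad|f_{t+1}-f_t|\leq\frac{C\,\one\{t\in A\}}t+\frac{Cy}{t^{3/2}}.
\]
Summation by parts and \eqref{eq:small} give
\[
\Big|\sum_{t\leq N}f_t\upsilon_t\Big|\leq C\Xi\Big(y+\sum_{t\in A}t^{-1/2}+y\ln N\Big)=O(y\Xi\ln N).
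\]
Since $y\Xi=n^{-0.46}$, this proves \eqref{eq:ratio}.

\section{Proof of Proposition \ref{prop:search}}\label{app:search}

Parts (a) and (b) are proved together, using Section \ref{sec:explore} with $n=N^{1/4}$. For (a), take $N=\min\{v^2,T\}$ and consider the single search at $v$. For (b), take $N=T$ and consider, one after another, the searches that the recursion from $\tau$ makes above $T^{3/4}$. In both cases every search depends only on $G_N$ and is made at a vertex at least $n^2$. All its windows consist of young vertices.

We run the searches as one exploration. It names the starting vertex, and stops if that vertex is not rich or if a search fails. When the head of $(z,2)$ is to be read, the exploration follows the edge if it is open, and treats the head as new. If the edge is closed, it is \emph{skipped}. For (a) this reproduces the search exactly. For (b) it reproduces the algorithm provided that no edge is skipped. There are at most $n^{1/100}$ steps: for (a) because there are at most $1+BjW^2$, and for (b) by the count in the proof of Lemma \ref{lem:cost}.

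\paragraph*{Coincidences}
Let $\mathcal E$ be the event that $\sum_k\chi_k\leq5000$ and at most $50$ of the $w_k$ are old. Every edge followed has tail at least $n^2$. So by Proposition \ref{prop:coinc}, the probability that $\calR_N$ holds and $50$ different steps have $\chi_k\geq1$ or $w_k$ old is at most $(2n^{1/100-1/3})^{50}$. The probability that $\calR_N$ holds and some $\chi_k\geq100$ is at most $n^{1/100-50/3}$. Hence
\begin{equation}\label{eq:few}
\PP(\calR_N\cap\mathcal E)\geq1-2N^{-3}.
\end{equation}
Similarly, with probability $1-o(1)$ no vertex is ever coincident.

We need two deterministic facts. First, \emph{if $(z,2)$ is skipped, then $z$ was coincident at some earlier step.} To see this, note that each set $\partial_1u$ is used at most once, so neither $(z,1)$ nor $(z,2)$ has been followed. Both heads have been added to $U$, and $h(z,1)$ is young. If the heads are equal, case (i) or (ii) occurred when that vertex was added. Otherwise case (i) occurred when the second of them was added.

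Second, \emph{the edges of $H$ with young heads connect $A$, and on $\mathcal E$ we have $|H|-|A|\leq C$.} Connectivity holds because every edge followed has its tail in $A$. For the count, consider the edges added to $H$ in step $k$. At most $m\chi_k$ of them have a coincident tail. Each of the others, apart from the edge followed, is the only new edge of a child of $w_k$ that has just joined $A$. The edge followed is offset by $w_k$ joining $A$, unless $w_k$ is old or case (iii) occurs. So $|H|-|A|$ grows by at most $(m+1)\chi_k+\one\{w_k\text{ old}\}$.

By the first fact, on $\mathcal E$ the tails of the edges skipped in a round have mass at most $5000/W\leq\mu_0/2$. Hence the tails of the edges followed in round $i$ have mass at least $\mu_{i-1}/2$.

\paragraph*{Rounds $i<j$}
Suppose step $k$ follows $e=(z,2)$ in such a round of the search at $v$, and suppose $\omega_{k-1}$ is regular. Let $p_k=\sqrt{v/z}$. The mass collected in this step is
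\[
Y_k=\sum_{u\in I(v)}\ \sum_{z'\in J(v)}\sqrt{v/z'}\ \one\{h(e)=h(z',1)=u\}.
\]
Restrict the sums to $u\notin U_{k-1}$ of label $\sigma_e$, and to $z'$ with $(z',1)$ open and of color $\sigma_e$. Proposition \ref{prop:heads}(c) and \eqref{eq:harmonic} give
\[
\EE[Y_k\mid\calG_{k-1}]\geq cp_k\sum_u\frac1u\sum_{z'}\frac1{z'}\geq c_1p_k(\ln W)^2.
\]
Proposition \ref{prop:heads}(b) gives
\[
\EE[Y_k^2\mid\calG_{k-1}]\leq\frac{Cv}{\sqrt z}\sum_{u\in I(v)}\bigg(u^{-3/2}\Big(\sum_{z'\in J(v)}\frac1{z'}\Big)^2+\frac1u\sum_{z'\in J(v)}(z')^{-3/2}\bigg)\leq\frac{C_1p_k(\ln W)^2}{\sqrt W}.
\]
Put $\theta=c_1\sqrt W/C_1$. Since $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, the variable
\[
\one\{\omega_{k-1}\text{ regular}\}\exp\big(-\theta Y_k+\tfrac12c_1\theta p_k(\ln W)^2\big)
\]
has conditional mean at most one. So does the product of these variables over the round, given the history before the round. If the round fails and $\calR_N\cap\mathcal E$ holds, then $\sum Y_k<g\mu_{i-1}$ and $\sum p_k\geq\mu_{i-1}/2$. By \eqref{eq:params}, the product is then at least $\exp(\theta\mu_0)\geq\exp(W^{1/3})$. This event therefore has conditional probability at most $\exp(-W^{1/3})$.

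\paragraph*{Round $j$}
Keep the notation $e$, $z$, $p_k$. For $u\in D(v)\setminus U_{k-1}$ of label $\sigma_e$, let
\[
Y^u=\one\{h(e)=u\}\,|\partial_1u\cap J(u)|_u.
\]
Conditionally on $\calG_{k-1}$, Proposition \ref{prop:heads} and \eqref{eq:harmonic} give, as above,
\[
\PP(h(e)=u)\leq\frac C{\sqrt{uz}},\qquad\EE Y^u\geq\frac{c\ln W(u)}{\sqrt{uz}},\qquad\EE(Y^u)^2\leq\frac{C(\ln W(u))^2}{\sqrt{uz}}.
\]
For large $L_0$, the first two bounds imply $\EE[Y^u\one\{Y^u\geq1\}]\geq\frac12\EE Y^u$. By the Cauchy-Schwarz inequality, $\PP(Y^u\geq1)\geq c/\sqrt{uz}$. These events are disjoint, and by regularity there are at least $v/(5K)$ such vertices $u$. So the step finds a rich vertex of $D(v)$ with conditional probability at least $cp_k/\sqrt K$. By the same product argument, the conditional probability that the round fails and $\calR_N\cap\mathcal E$ holds is at most
\[
\exp\big(-c\mu_{j-1}/(2\sqrt K)\big)=\exp(-cL^3/4).
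\]
Summing over the $Bj$ rounds, the conditional probability that the search at $v$ fails and $\calR_N\cap\mathcal E$ holds is at most $2e^{-L(v)^2}$.

\paragraph*{The vote}
Condition on everything the exploration has learned at its end, and suppose $\mathcal E$ holds. Consider a search at $v$ that did not fail. Its $B$ paths form a tree in $H$, which we extend to a spanning tree of $A$. Let $\pi^\circ$ be defined like $\pi$, but using only the edges of the spanning tree. At most $C$ edges have been left out, each with a factor in $[1-|\lambda|,1+|\lambda|]$, so $\pi\leq C\pi^\circ$.

Under $\pi^\circ$, the products $\xi_{t_e}\xi_{h(e)}$ for the tree edges are independent with mean $\lambda$. Hence the $B$ products $\xi_v\xi_u$, with $u$ a witness, are independent with mean $\lambda^{2j}>0$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-B\lambda^{4j}/2)\leq e^{-L^3/2}$. By Proposition \ref{prop:labels}, the conditional probability that $\calR_N$ holds and this search is not correct is at most $Ce^{-L^3/2}\leq e^{-L(v)^2}$.

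\paragraph*{Proof of (a) and (b)}
Combining these bounds with \eqref{eq:few}, the probability that the exploration contains an incorrect search is at most
\[
2N^{-3}+3\,\EE\sum_{\text{searches }v}e^{-L(v)^2}.
\]
This proves (a). In (b) we have $L(v)=\ln(T/v)$ for every search. Since $e\leq B\leq K$, a search at depth $i$ has $L(v)\geq L(\tau)+i$ and $\beta(v)\leq\tau/v\leq e^{L(v)}$. By \eqref{eq:kraft},
\[
3\sum_{\text{searches }v}e^{-L(v)^2}\leq3\sum_{i\geq0}\exp\big(L(\tau)+i-(L(\tau)+i)^2\big)\leq e^{-L(\tau)}.
\]
With probability $1-o(1)$ no vertex is coincident, so no edge is skipped and the exploration agrees with the algorithm. This proves (b).

\paragraph*{Proof of (c)}
We return to the natural filtration of the growing graph. For $z\in J(v)$, let $Y_z=\sqrt{v/z}\,\one\{h(z,1)=v\}$. Since $0\leq Y_z\leq1$,
\[
\EE[e^{-Y_z}\mid\text{past}]\leq\exp\big(-\tfrac12\EE[Y_z\mid\text{past}]\big).
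\]
Fix $\eta\in(0,1)$. If $d_v(t)\geq\eta\sqrt{t/v}$ for all $t\geq v$, then \eqref{eq:model} gives $\sum_z\EE[Y_z\mid\text{past}]\geq c\eta\ln W$. By Proposition \ref{prop:regular}(b) and Markov's inequality,
\[
\PP(v\text{ is not rich})\leq\frac C{\ln(1/\eta)}+\exp\big(1-\tfrac12c\eta\ln W\big).
\]
Let $L(v)\to\infty$ and then $\eta\to0$.

\end{document}
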